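\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\calH{\mathcal{H}}
\def\calR{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\DIS}{DIS}

\title{Beyond Log-Concavity: Confidence-Rated Prediction\\ and Active Learning for Smoothed Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The label complexity of the Zhang--Chaudhuri active learner is governed by $\phi(r,\eta)$, the least abstention rate at which one can predict with error $\eta$ against every classifier within distance $r$ of the target. For homogeneous halfspaces under an isotropic log-concave distribution, $\phi(r,cr)=O(r)$ in every dimension. On the Boolean cube it can be a constant for exponentially small $r$. We ask how large it is at a \emph{typical} target.

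We show that a Gaussian perturbation of an arbitrary target restores the dimension-free bound, under three conditions on the data that do not require a density. The conditions hold for polynomial features. As a result, a smoothed polynomial threshold function of constant degree on $\{-1,1\}^n$, with $d$ coefficients, can be learned in polynomial time from $O(d\log(1/\epsilon))$ labels under adversarial noise of rate $\Omega(\epsilon)$, for all $\epsilon\ge \mathrm{poly}(n)2^{-n}$. This number of labels is optimal, while the worst case requires $\Omega(1/\epsilon)$.
\end{abstract}

\section{Introduction}

An active learner draws unlabelled examples freely and pays only for the labels it requests. In the best case it learns a classifier with $d$ parameters to error $\epsilon$ from $O(d\log(1/\epsilon))$ labels, even when an adversary corrupts an $\Omega(\epsilon)$ fraction of all labels. This paper is about how common the best case is.

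Zhang and Chaudhuri~\cite{ZC14} give a general sufficient condition in terms of \emph{confidence-rated predictors}, which may abstain. Let $\phi(r,\eta)$ be the least abstention rate of a predictor that disagrees with probability at most $\eta$ with each classifier within distance $r$ of the target. Their algorithm essentially attains the best case whenever $\phi(r,r/256)/r$ is bounded by a constant. They verify this for homogeneous halfspaces under isotropic log-concave distributions, using the geometric estimates of~\cite{BL13}.

Estimates of this kind rely on two-dimensional marginals with well-behaved densities, and the conclusion fails in the simplest discrete setting. Partition $\{-1,1\}^n$ into $1/r$ subcubes. Each can be cut off by a halfspace, so at the constant target $\phi(r,r/4)\ge 1/2$, and every learner needs $\Omega(1/\epsilon)$ labels in the worst case. Polynomial threshold functions have similar obstructions, and~\cite{BHYY22} ask whether the multivariate ones can be actively learned in an average-case model.

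The quantity $\phi$ depends on the target, however, and the target in this example is very special. We therefore ask: \emph{what is $\phi$ at a typical target?} We let an adversary choose a coefficient vector and then add Gaussian noise to it. Our main theorem shows that, with high probability, the neighbourhood of the resulting target has the geometry familiar from the log-concave case, in all directions and at all scales down to the resolution of the data. We assume only that linear forms have a few bounded moments, that quadratic forms concentrate weakly, and that two independent examples are rarely almost parallel. It follows that $\phi(r,cr)/r$ is dimension-free, while the disagreement coefficient at small radii is of order $\sqrt d$.

We then show that the label complexity of smoothed targets is $\Theta(d\log(1/\epsilon))$, and that a polynomial-time, noise-tolerant learner attains it. The results apply to polynomial threshold functions on the cube and on Gaussian space, and to halfspaces under subgaussian product distributions and distributions with a Poincar\'e inequality. To our knowledge, optimal exponential label savings were not previously known for random halfspaces on the cube, or for random polynomial threshold functions in high dimension.

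\section{Smoothed Targets}\label{sec:smooth}

\subsection{The Setting}

Examples are copies of a random vector $X\in\R^d$, $d\ge2$, with labels $y\in\{-1,1\}$. The class $\calH$ consists of the classifiers $h_w(x)=\sign(w\cdot x)$ for $w\neq0$, where $\sign(0)=1$. Affine and polynomial classifiers arise by taking $X$ to be a feature vector. Rescaling an example does not change its classification, so we assume that $|X|=\sqrt d$. Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. We write $\E[F;S]$ for $\E[F\mathbf 1_S]$ and put $M_q=\sup_{|u|=1}\|u\cdot X\|_q$.

Let $\rho(v,w)=\P(h_v(X)\ne h_w(X))$ and $B(w,r)=\{h_v:\rho(v,w)\le r\}$. A confidence-rated predictor outputs $1$, outputs $-1$, or abstains on $x$, with probabilities $\xi(x)$, $\zeta(x)$ and $\gamma(x)$. Following~\cite{ZC14}, define
\[
\Phi(V,\eta)=\inf\Big\{\E\gamma(X):\ \E[\zeta(X);h(X)=1]+\E[\xi(X);h(X)=-1]\le\eta\ \text{ for all }h\in V\Big\}
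\]
and $\phi_w(r,\eta)=\Phi(B(w,r),\eta)$. The disagreement coefficient is $\theta_w(r)=\sup_{r'\ge r}\P(\DIS(B(w,r')))/r'$, where $\DIS(V)$ is the set of points on which $V$ is not unanimous.

A \emph{smoothed target} is
\[
w=w_0+g,\qquad |w_0|\le R,\qquad g\sim N(0,I/d),
\]
where $w_0$ is arbitrary. Since $|g|\approx1$, the perturbation has relative size about $1/R$. The choice $w_0=0$ gives a uniformly random direction. The symbols $\E$ and $\P$ refer to the examples, with $g$ held fixed, and $\E_g$ refers to the perturbation. Label noise may be chosen after $g$ is known.

\subsection{Main Theorem}

Let $X'$ be an independent copy of $X$. For a resolution $\tau\in(0,1]$, put
\[
\chi=\frac{X\cdot X'}{d},\qquad \omega=\min\big\{(1-|\chi|)^{-3},\,1/\tau\big\}.
\]

\begin{definition}\label{def:diffuse}
Let $L\ge1$ and $\kappa,\tau\in(0,1]$. We call $X$ \emph{$(L,\kappa,\tau)$-diffuse} if:
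\begin{itemize}
\item[(A1)] $1/L\le\|u\cdot X\|_2\le\|u\cdot X\|_9\le L$ for every unit vector $u$;
\item[(A2)] $\|X^\top AX-\tr A\|_2\le\kappa\sqrt d\,\|A\|_F$ for every $d\times d$ matrix $A$;
\item[(A3)] $\E[\omega;|\chi|>1/2]\le d^{-5}$.
\end{itemize}
\end{definition}

We will only need $\kappa=o(1/\ln d)$, whereas independent coordinates give $\kappa=O(d^{-1/2})$. Condition (A3) permits atoms. None of the conditions prevents a hyperplane from carrying half of the mass.

The next definition lists the two properties of a target that we use. Slabs around its decision boundary have bounded moments, and turning it changes a proportional share of the predictions.

\begin{definition}\label{def:regular}
Let $K\ge200$. A vector $w$ with direction $\bar w=w/|w|$ is \emph{$(K,\tau)$-regular} if, for all unit vectors $u$ and $v$:
\begin{itemize}
\item[(R1)] $\E[1+(u\cdot X)^4;\ |\bar w\cdot X|\le b]\le Kb$ for every $b\ge\tau$;
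\item[(R2)] $\rho(v,w)\ge|v-\bar w|/K$ whenever $|v-\bar w|\ge K\tau$.
\end{itemize}
\end{definition}

Let $p$ be the standard normal density, and let $\lambda=\min_{|u|=1}\E[p(w_0\cdot X)(u\cdot X)^2]$. Note that $\lambda\le p(0)<1$.

\begin{theorem}[Regularity]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $X$ be $(L,\kappa,\tau)$-diffuse and let $K=(2L(1+R)/\lambda)^{C_0}$. Then the smoothed target is $(K,\tau)$-regular with probability at least
\[
1-K(\kappa+d^{-1/4})\ln d .
\]
Moreover $\lambda\ge e^{-L^6R^2}/(6L^2)$, so $K$ is bounded in terms of $L$ and $R$ alone.
\end{theorem}

\paragraph{Idea of the Proof.} The directions $u$ and $v$ may depend on $g$, and the slabs may be exponentially thin, so a central limit theorem for $g\cdot X$ does not suffice. We expand the indicator of a slab in Hermite polynomials of $g\cdot X$. The terms of degree above $m$ contribute little to the entire $m$-th moment tensor of the slab, which handles all directions at once and gives (R1).

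For (R2), the slab must also have variance in every direction along the boundary. Here the terms of degrees one and two matter. We show that, up to a small error in operator norm, they are quadratic forms that vanish on $g^\perp$. This suffices, because every direction is a combination of $w$ and a vector in $g^\perp$.

\subsection{Confidence-Rated Predictor}

At a regular target, it is enough to abstain on a slab and follow the target elsewhere.

\begin{theorem}[Abstention Rate]\label{thm:phi}
Let $w$ be $(K,\tau)$-regular. For all $r\ge\tau$ and $0<\eta\le r$,
\[
\phi_w(r,\eta)\le 2K^3\,r\,(r/\eta)^{1/3}.
\]
In contrast, for an absolute constant $C$ and all $K^C\tau\le r\le1$, the coefficient $\theta_w(r)$ is within a factor $K^C$ of $\min\{\sqrt d,1/r\}$.
\end{theorem}

Lighter tails make the dependence on $\eta$ logarithmic.

\begin{theorem}[Light Tails]\label{thm:tails}
In the setting of Theorem~\ref{thm:main}, suppose also that $\|\omega\|_2\le L$ and that $M_q\le Lq^\beta$ for some $\beta>0$ and all $q\ge1$. For any $\delta_0\in(0,1)$, outside a further event of probability $\delta_0$, the smoothed target satisfies
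\[
\phi_w(r,\eta)\le C(K,\beta)\,r\,\ln^\beta\frac{2r}{\eta\delta_0}\qquad\text{for all } r\ge\tau,\ 0<\eta\le r.
\]
\end{theorem}

\paragraph{Comparison.} Lemma 14 of~\cite{ZC14} gives $\phi(r,\eta)=O(r\ln(2r/\eta))$ for every target under an isotropic log-concave distribution. Theorem~\ref{thm:tails} with $\beta=1$ gives this bound for smoothed targets without log-concavity. For halfspaces on the cube, it gives $O(r\sqrt{\ln(2r/\eta)})$.

The exponential dependence on $R^2$ cannot be avoided in general, and (A2) cannot be dropped.

\begin{proposition}\label{prop:necessary}
(1) Let $X=(1,z)$ with $z$ uniform on $\{-1,1\}^n$, and let $w_0=(R,0,\dots,0)$ with $R^2\le n$. There is an $r\le4e^{-R^2/2}$ such that $\phi_w(r,r/8)\ge1/2$ with probability at least $1/2$.

(2) For every large $d$ divisible by $3$ and every $M\ge3$, there are a $\tau$ and an $X$ satisfying (A1) and (A3), with $L$ an absolute constant, such that $\phi_g(\tau,\tau/4)\ge M\tau/2$ with probability at least a positive absolute constant.
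\end{proposition}

\section{Performance Guarantees}\label{sec:perf}

We first insert these bounds into the analysis of~\cite{ZC14}. Throughout this section, $\epsilon,\delta\in(0,1/3]$.

\begin{corollary}\label{cor:zc}
Let $w$ be $(K,\tau)$-regular, let $\P(y\ne h_w(X))\le\nu$, and let $\epsilon\ge\tau$. With probability $1-\delta$, the algorithm of~\cite{ZC14} attains excess error $\epsilon$ over the best classifier in $\calH$ using
\[
O\left(\Gamma\cdot\Big(\frac{\nu^2}{\epsilon^2}+\ln\frac1\epsilon\Big)\Big(d\ln\big(2+\frac\nu\epsilon\big)+\ln\frac{\ln(1/\epsilon)}{\delta}\Big)\right)
\]
labels, where $\Gamma=(1+\nu/\epsilon)^{1/3}$ and the constant depends only on $K$. If the conclusion of Theorem~\ref{thm:tails} holds, one may take $\Gamma=\ln^\beta(2+\nu/\epsilon)$, with a constant depending on $K$, $\beta$ and $\delta_0$.
\end{corollary}

\subsection{Optimal Label Complexity in Polynomial Time}

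The algorithm of~\cite{ZC14} solves linear programs with exponentially many constraints. When $\nu$ is at most a small multiple of $\epsilon$, a localized Perceptron suffices. Algorithm~\ref{alg:perc} is a batch variant of those in~\cite{YZ17,S21}. What needs proof is that regularity of the target alone is enough: the iterates depend on $g$, so Theorem~\ref{thm:main} does not apply to them. We have not optimized the powers of $K$.

\begin{algorithm}[H]
\caption{Localized Perceptron}\label{alg:perc}
\begin{algorithmic}[1]
\State \textbf{Inputs:} dimension $d$, regularity constant $K$, accuracy $\epsilon$, confidence $\delta$.
\State Let $r_t=\sqrt2\,(1-K^{-20})^t$, and let $T$ be the first $t$ with $r_t\le\epsilon/(17K)$.
\State Let $\ell=\ln((2T+1)/\delta)$ and $N=\lceil C_1K^{13}(d+\sqrt d\,\ell)\rceil$, for a large absolute constant $C_1$.
\State Draw and label $N$ examples. Let $v_0$ be the direction of $\sum_i y_ix_i$.
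\For{$t=0,\dots,T-1$}
\State Draw $m_t=\lceil N/r_t\rceil$ examples, and label those with $|v_t\cdot x_i|\le K^3r_t$.
\State Let $\bar Z=\frac1{2m_t}\sum_{i\text{ labelled}}(y_i-h_{v_t}(x_i))\,(x_i-(v_t\cdot x_i)v_t)$.
\State Let $v_{t+1}$ be the direction of $v_t+K^{-15}\bar Z$.
\EndFor
\State \Return $h_{v_T}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $w$ be $(K,\tau)$-regular, let $\P(y\ne h_w(X))\le\nu$, and let $\epsilon\ge K^{16}(\nu+\tau)$. With probability $1-\delta$, Algorithm~\ref{alg:perc} attains $\rho(v_T,w)\le\epsilon$ and requests at most
\[
K^{O(1)}\,\ln\frac1\epsilon\,\Big(d+\sqrt d\,\ln\frac{\ln(1/\epsilon)}\delta\Big)
\]
labels. Its running time is polynomial in $K$, $d$, $1/\epsilon$ and $\ln(1/\delta)$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose the smoothed target is $(K,\tau)$-regular with probability at least $3/4$, and let $\epsilon\ge\tau$. Consider a learner that knows $w_0$ and the law of $X$, and queries $h_w$ without noise at no more than $Q$ points of its choice. If its output, which need not lie in $\calH$, has error at most $\epsilon$ with probability at least $1/2$ over $g$ and its own randomness, then
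\[
Q\ge(d-1)\log_2\frac1{6K(R+3)\epsilon}-3 .
\]
\end{theorem}

\paragraph{Comparison.} For fixed $K$, $R$, $\delta$ and small $\epsilon$, the two bounds match up to a constant factor whenever $\ln\ln(1/\epsilon)\le\sqrt d$. The standard disagreement-based bound is of order $\theta_w(\epsilon)\,d\ln(1/\epsilon)$, up to logarithms~\cite{H14}. By Theorem~\ref{thm:phi}, it is larger by a factor of $\sqrt d$ once $\epsilon\le d^{-1/2}$.

\subsection{Case Study: Polynomial Threshold Functions and Product Distributions}

In each setting below, $\Psi$ is a feature vector with $\E\Psi\Psi^\top=I$, and $X=\sqrt d\,\Psi/|\Psi|$. The degree $k\ge1$ is fixed.
\begin{itemize}
\item[(a)] $z$ is uniform on $\{-1,1\}^n$, and $\Psi$ lists the multilinear monomials in $z$ of degree at most $k$.
\item[(b)] $z\sim N(0,I_n)$, and $\Psi$ lists the orthonormal Hermite polynomials in $z$ of degree at most $k$.
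\item[(c)] $\Psi\in\R^n\setminus\{0\}$ has independent centered coordinates with bounded subgaussian norms.
\item[(d)] $\Psi\in\R^n$ is centered, and $\Var f(\Psi)\le C_P\,\E|\nabla f(\Psi)|^2$ for all locally Lipschitz $f$.
\end{itemize}
In (a) and (b), $\calH$ is the class of polynomial threshold functions of degree at most $k$, and $d=\Theta(n^k)$. Smoothing adds an independent $N(0,1/d)$ to each Fourier or Hermite coefficient. Constants below may depend on $k$, the subgaussian bound and $C_P$.

\begin{lemma}\label{lem:examples}
For large $n$, each of these vectors $X$ is $(L,\kappa,\tau)$-diffuse with $L=O(1)$, $\kappa=O(n^{-1/2})$, and $\tau$ as follows.
\[
\begin{array}{c|cccc}
 & (a)&(b)&(c)&(d)\\\hline
\tau & 2d^52^{-n} & \text{any value in }(0,1] & e^{-cn} & e^{-c\sqrt n}\\
\beta & k/2 & k/2 & 1/2 & 1
\end{array}
\]
The hypotheses of Theorem~\ref{thm:tails} hold with the listed $\beta$, provided that in (a) we take $\tau=2^{-n/2}$.
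\end{lemma}

Combining the lemma with Theorems~\ref{thm:main}, \ref{thm:phi}, \ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:ptf}
Fix $R$ and $\delta$, and take any $|w_0|\le R$ in any of the settings (a)--(d). There is a constant $C$, independent of $n$, $\tau$ and $w_0$, such that with probability $1-O(n^{-1/4}\ln n)$ over $g$:

(1) $\phi_w(r,r/256)\le Cr$ for all $r\ge\tau$.

(2) For every $\epsilon\ge C\tau$ and all label noise of rate at most $\epsilon/C$, Algorithm~\ref{alg:perc} learns $h_w$ to error $\epsilon$, with probability $1-\delta$, from $O((d+\sqrt d\ln\ln\frac1\epsilon)\ln\frac1\epsilon)$ labels.

\noindent For $C\tau\le\epsilon\le1/C$, every learner needs $\Omega(d\ln\frac1\epsilon)$ labels, in the sense of Theorem~\ref{thm:lower}.
\end{corollary}

For balanced targets on Gaussian space, a polynomially small perturbation is enough.

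\begin{proposition}\label{prop:balanced}
In setting (b), let $n$ be large and $R\le n$, and suppose that $h_{w_0}$ takes each value with probability at least $1/10$. Then $\lambda\ge(2+R)^{-O(1)}$. Hence, for some $c=c(k)>0$ and all $R\le n^c$, the smoothed target is $((2+R)^{O(1)},\tau)$-regular with probability $1-O(n^{-c})$.
\end{proposition}

\section{Related Work}

The function $\phi$ is due to~\cite{ZC14}, and relaxes the zero-error selective classification of~\cite{EYW10}. It is studied further in~\cite{H16}. Abstaining on a slab is the idea behind margin-based active learning~\cite{BBZ07,BL13,ABL17}. The geometric estimates used there have been extended to $s$-concave distributions~\cite{BZ17}, and related work assumes well-behaved two-dimensional densities directly~\cite{DKTZ20}. These results hold for every target, but their assumptions exclude the cube and polynomial features. For general classes, \cite{H25} removes the disagreement coefficient from the leading, noise-dependent term of the agnostic label complexity. The $\Omega(1/\epsilon)$ obstruction considered here is present even without noise.

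Several works avoid worst-case targets. The bounds of~\cite{BHV10,F09} are asymptotic in $\epsilon$, with constants that depend on the target and the dimension. Random halfspaces are treated in~\cite{FSST97}, for nearly uniform distributions and without noise. The greedy learner of~\cite{D04} is nearly optimal for any prior, but its analysis does not determine the optimum. The closest work on polynomial threshold functions is~\cite{BHYY22}, which gives average-case bounds in one variable and leaves the multivariate case open. Corollary~\ref{cor:ptf} answers that question for constant degree and many variables in the usual model of active learning. It does not address their stronger zero-error model.

In passive learning with adversarial noise, polynomial-time algorithms reach error $\tilde O(\nu)$ for all halfspaces on the cube~\cite{DIM26}, and $O(\nu^{1-c})$ for all Gaussian polynomial threshold functions of constant degree~\cite{DKKLZ24}. We obtain $O(\nu)$ with logarithmic dependence of the label count on the error, but only for smoothed targets. The smoothed models of~\cite{CKKMS24,KM25} perturb the examples, whereas we leave the examples unchanged.

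Our proof draws on the theory of typical projections~\cite{DF84}. The closest results are those of~\cite{HL93,L13,SL18}, which show, for vectors with a density, that the conditional mean and variance given most projections are nearly those of a Gaussian. We need to condition on thin slabs at one prescribed location, at all scales together, for discrete data and for a projection that is only partly random. Bounding a second moment by an energy such as the one in (A3) goes back to~\cite{K68}. Conditions like (A2) appear in work on the Marchenko--Pastur law~\cite{BZ08}. Iterating a matrix Gaussian inequality over the flattenings of a tensor is a known technique; see~\cite{BLNH25}.

\appendix

\section{Additional Notation and Concentration Lemmas}

Write $G=g\cdot X$ and $a=w_0\cdot X$, so that $w\cdot X=a+G$. For each fixed example, $G$ is standard normal. Let $H_j$ be the orthonormal Hermite polynomials and put $p_j=H_jp$. Then $p_j'=-\sqrt{j+1}\,p_{j+1}$, and $|p_j|\le1$ by~\eqref{eq:fourier} below. Conditioning on $X'$ shows that
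\begin{equation}\label{eq:chi}
\|\chi\|_q\le M_q/\sqrt d .
\end{equation}

Let $i_*=\lfloor\log_2(1/\tau)\rfloor$. For $0\le i\le i_*$, define a finite measure $\mu_i$ and functions $\alpha_{ij}$ of $X$ by
\[
\mu_i(F)=2^i\,\E[F;\ 0<w\cdot X\le2^{-i}],\qquad \alpha_{ij}=2^i\int_0^{2^{-i}}p_j(s-a)\,ds .
\]
The functions $\alpha_{ij}$ do not depend on $g$, and $|\alpha_{ij}|\le1$. Put
\[
\calR_m=\max_{0\le i\le i_*}\Big\|\mu_i(X^{\otimes m})-\sum_{j=0}^m\E[\alpha_{ij}H_j(G)X^{\otimes m}]\Big\|_F .
\]
Pairing with $u^{\otimes m}$ shows that, for every $i$ and every unit vector $u$, the variable $U=u\cdot X$ satisfies
\begin{equation}\label{eq:expand}
\Big|\mu_i(U^m)-\sum_{j=0}^m\E[\alpha_{ij}H_j(G)U^m]\Big|\le\calR_m .
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:high}
For every $m\ge0$, we have $\E_g\calR_m^2\le12\,d^m\,\E[|\chi|^{2m+1}\omega]$.
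\end{lemma}

\begin{lemma}\label{lem:low}
Assume (A1) and (A2). Let $f$ be a function of $X$ with $|f|\le1$ that does not depend on $g$. For $j\in\{1,2\}$ and an absolute constant $C$,
\[
\E_g\sup_{|u|=1,\ u\perp g}\big|\E[fH_j(G)(u\cdot X)^2]\big|\le CL^3(\kappa+d^{-1/4})\ln d .
\]
\end{lemma}

We also use three published results. In the first, $\|\cdot\|$ is the operator norm.

\begin{fact}[{\cite[Theorem 4.1.1]{T15}}]\label{fact:series}
For fixed $d_1\times d_2$ matrices $B_l$ and independent standard normals $z_l$,
\[
\E\Big\|\sum_lz_lB_l\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_lB_lB_l^\top\Big\|,\Big\|\sum_lB_l^\top B_l\Big\|\Big\}^{1/2}.
\]
\end{fact}

\begin{fact}[Talagrand's inequality for linear functions; see~\cite{B02}]\label{fact:tal}
Let $\bar Z$ be the average of $m$ independent copies of $Z\in\R^D$, where $|Z|\le B$ and $\E(u\cdot Z)^2\le\sigma^2$ for all unit $u$. With probability at least $1-e^{-\ell}$, we have $|\bar Z-\E Z|\le C(\sigma\sqrt{(D+\ell)/m}+B\ell/m)$, for an absolute constant $C$.
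\end{fact}

\begin{fact}[{\cite[Theorems 3 and 4]{ZC14}}]\label{fact:zc}
Let $h_{w^*}$ be a best classifier in $\calH$, with error $\nu^*$. For $1\le j\le J=\lceil\log_2(1/\epsilon)\rceil$, let $\epsilon_j=2^j\epsilon$ and $s_j=3+\phi_{w^*}(2\nu^*+\epsilon_j,\epsilon_j/256)/\epsilon_j$. With probability $1-\delta$, the algorithm of~\cite{ZC14} attains excess error $\epsilon$ using $O\big(\sum_js_j(1+\nu^*/\epsilon_j)(d\ln s_j+\ln(J/\delta))\big)$ labels.
\end{fact}

Fact~\ref{fact:zc} is stated in~\cite{ZC14} without the summand $3$, under a denseness assumption that fails for discrete data. Their proof uses that assumption only to absorb an additive $\epsilon_j/256$ in the abstention rate, and the summand covers this term.

\section{Proofs from Section~\ref{sec:smooth}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\lambda$. For a unit vector $u$ and $U=u\cdot X$, (A1) gives $\E[U^2;|a|>t]\le L^4R^2/t^2$. Hence $\E[U^2;|a|\le\sqrt2L^3R]\ge1/(2L^2)$, which also holds trivially if $R=0$. It follows that $\lambda\ge p(\sqrt2L^3R)/(2L^2)\ge e^{-L^6R^2}/(6L^2)$.

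Multiplying $X$ by an independent random sign changes neither the hypotheses, nor $\lambda$, nor (R1). We prove (R2) through a lower bound on $\P((v\cdot X)(w\cdot X)<0)$, which is also unchanged. So we may assume that $X$ is symmetric.

\medskip\noindent\textbf{Step 1: The good event.} For a large absolute constant $C$, set
\[
\Lambda=CL^8,\qquad s=\tfrac18(\lambda/2)^{3/2}\Lambda^{-1/2},\qquad t=s/\Lambda .
\]
Consider the following conditions on $g$.
\begin{itemize}
\item[(E1)] $|g|\le2$, $w\cdot g\ge1/2$, and $\P(w\cdot X=0)=0$.
\item[(E2)] $\calR_m\le s$ for $m\in\{0,1,2,4\}$.
\item[(E3)] $|\E[p_j(-a)H_j(G)(u\cdot X)^2]|\le s$ for $j\in\{1,2\}$ and all unit $u\perp g$.
\end{itemize}
Both $|g|^2$ and $w\cdot g$ have mean $1$ and variance at most $(R^2+2)/d$. The last part of (E1) holds almost surely by Fubini's theorem. For $m\le4$, split according to whether $|\chi|\le1/2$, and use~\eqref{eq:chi} and (A3), to get
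\[
d^m\E[|\chi|^{2m+1}\omega]\le8L^9d^{-1/2}+d^{-1}.
\]
By Chebyshev's inequality, Markov's inequality and Lemmas~\ref{lem:high} and~\ref{lem:low}, (E1)--(E3) hold with the claimed probability when $C_0$ is large. Assume from now on that they hold. In particular, $1/4\le|w|\le R+2$.

\medskip\noindent\textbf{Step 2: Proof of (R1).} For $j,m\le4$, (A1) and (E1) give $\|H_j(G)\|_2=O(L^4)$ and $\|U^m\|_2\le L^4$. With~\eqref{eq:expand} and the choice of $\Lambda$, this yields
\begin{equation}\label{eq:Lambda}
\sum_{j\le4}\E|H_j(G)U^m|\le\Lambda\quad(m\le4),\qquad \mu_i(1+U^4)\le\Lambda .
\end{equation}
By symmetry, $\E[1+U^4;|w\cdot X|\le2^{-i}]\le2\Lambda2^{-i}$. Now let $b\ge\tau$. The event $|\bar w\cdot X|\le b$ implies $|w\cdot X|\le(R+2)b$. If $(R+2)b\le1$, rounding it up to a power of two bounds the left side of (R1) by $4\Lambda(R+2)b$. Otherwise, the left side is at most $1+L^4\le\Lambda(R+2)b$.

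\medskip\noindent\textbf{Step 3: Thin slabs extend in every direction of $g^\perp$.} We claim that
\begin{equation}\label{eq:spread}
\mu_i(U<-t)\ge t^2\qquad\text{for all unit }u\perp g\text{ and all }i\le i_*\text{ with }2^{-i}\le t/8 .
\end{equation}
For $j\le2$ we have $|p_j'|\le2$, so $|\alpha_{ij}-p_j(-a)|\le2\cdot2^{-i}\le t$. By~\eqref{eq:expand}, \eqref{eq:Lambda} and (E2),
\[
\Big|\mu_i(U^m)-\sum_{j=0}^m\E[p_j(-a)H_j(G)U^m]\Big|\le s+t\Lambda=2s\qquad(m=1,2).
\]
For $m=1$ the sum equals $\E[p(a)(1-aG)U]$, which vanishes because the integrand is odd in $X$. For $m=2$, the term $j=0$ is at least $\lambda$, and (E3) bounds the other two. Hence
\[
|\mu_i(U)|\le2s,\qquad\mu_i(U^2)\ge\lambda-4s\ge\lambda/2 .
\]
H\"older's inequality gives $\mu_i(|U|)\ge\mu_i(U^2)^{3/2}\mu_i(U^4)^{-1/2}\ge8s$. So the negative part $U_-=(|U|-U)/2$ has $\mu_i(U_-)\ge3s$. On the other hand,
\[
\mu_i(U_-)\le t\,\mu_i(1)+\big(\mu_i(U^2)\,\mu_i(U<-t)\big)^{1/2}\le s+\big(\Lambda\,\mu_i(U<-t)\big)^{1/2}.
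\]
Thus $\mu_i(U<-t)\ge4s^2/\Lambda\ge t^2$, which proves~\eqref{eq:spread}.

\medskip\noindent\textbf{Step 4: Proof of (R2).} Let $v$ be a unit vector with $|v-\bar w|\ge32\tau/t$. Write $v=\bar w\cos\vartheta+e\sin\vartheta$, where $e\perp w$ is a unit vector and $|v-\bar w|\le\vartheta\le\pi$. Put
\[
\psi=\frac{e\cdot g}{w\cdot g},\qquad u'=e-\psi w,\qquad u=u'/|u'| .
\]
Then $|\psi|\le4$, $|u'|\ge1$ and $u\perp g$. Let $b=2^{-i}$ be the largest power of two not exceeding $t|v-\bar w|/16$, so that $\tau\le b\le t/8$. By~\eqref{eq:spread}, the event $\{0<w\cdot X\le b,\ u\cdot X<-t\}$ has probability at least $t^2b\ge t^3|v-\bar w|/32$. On this event,
\[
0<\bar w\cdot X\le4b\le t\vartheta/4,\qquad e\cdot X=u'\cdot X+\psi\,w\cdot X<-t+4b\le-t/2 .
\]
These inequalities imply $v\cdot X<0$. This is immediate if $\vartheta\ge\pi/2$, and otherwise it follows from $\tan\vartheta\ge\vartheta$. So (R2) holds for any $K\ge32/t^3$. Both this number and $4\Lambda(R+2)$ are at most the stated $K$ when $C_0$ is large.
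\end{proof}

When working with a regular target, we write $W=\bar w\cdot X$, and $\Delta=v-\bar w$ for a unit vector $v$. Note that
\begin{equation}\label{eq:flip}
h_v(X)\ne h_w(X)\quad\Longrightarrow\quad|W|+|v\cdot X|=|\Delta\cdot X| .
\end{equation}

\begin{lemma}\label{lem:band}
Let $w$ be $(K,\tau)$-regular, $|\Delta|\le r$ and $b\ge\tau$. Let $F=1$, or $F=(u\cdot X)^2$ for a unit vector $u$. Then:
\begin{itemize}
\item[(1)] $\E[F;|W|\le b]\le Kb$ and $\E[F(\Delta\cdot X)^2;|W|\le b]\le Kr^2b$;
\item[(2)] $\E[F;\ b<|W|\le2|\Delta\cdot X|]\le16Kr^2/b$;
\item[(3)] if $b\ge r$, then $\E[F;|v\cdot X|\le b]\le10Kb$;
\item[(4)] if $r\ge\tau$, then $\rho(v,w)\le17Kr$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (1) follows from (R1) and Cauchy--Schwarz. For (2), split into the shells $2^jb<|W|\le2^{j+1}b$ for $j\ge0$. By (1) and Markov's inequality, shell $j$ contributes at most $4Kr^22^{j+1}b/(2^jb)^2$, and these terms sum to $16Kr^2/b$. For (3), $|v\cdot X|\le b$ implies that $|W|\le2b$ or $2b<|W|\le2|\Delta\cdot X|$, which gives the bound $2Kb+8Kr^2/b$. Item (4) follows from~\eqref{eq:flip}, (1) and (2) with $b=r$.
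\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
By (R2), every $h_v\in B(w,r)$ has $|\Delta|\le Kr$. Abstain when $|W|\le b$, and otherwise predict $h_w$. By~\eqref{eq:flip}, for any even $m\ge2$, the error against $h_v$ is at most
\begin{equation}\label{eq:shell}
\P(b<|W|\le|\Delta\cdot X|)\le\sum_{j\ge0}\Big(\frac{Kr}{2^jb}\Big)^m\sup_{|u|=1}\E[(u\cdot X)^m;|W|\le2^{j+1}b].
\end{equation}
For $m=4$, (R1) bounds this by $3K^5r^4/b^3$. The choice $b=2K^2r(r/\eta)^{1/3}$ makes it at most $\eta$, and the abstention rate is at most $Kb$. This proves the first claim.

Since $|X|=\sqrt d$, the region $\DIS(B(w,r))$ lies in $\{|W|\le Kr\sqrt d\}$. Hence $\theta_w(r)\le\min\{K^2\sqrt d,1/r\}$.

For the lower bound, let $32K^3\tau\le b\le1$ and choose $v$ with $|\Delta|=b/(32K^2)$. By (R2), \eqref{eq:flip} and Lemma~\ref{lem:band}(2), we have $|\Delta|/K\le\P(|W|\le b)+|\Delta|/(2K)$. Thus $\P(|W|\le b)\ge b/(64K^3)$. By Lemma~\ref{lem:band}(4), $B(w,r)$ contains every direction within angle $s=r/(17K)$ of $w$. If $|\bar w\cdot x|\le s\sqrt d/4$, the angle between $w$ and the hyperplane $x^\perp$ is less than $s$, so $x\in\DIS(B(w,r))$. Taking $b=\min\{1,s\sqrt d/4\}$ completes the proof.
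\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Constants here depend on $K$ and $\beta$, and we again take $X$ symmetric. For even $m\ge2$, let $S_m$ be the supremum of $\mu_i((u\cdot X)^m)$ over $i\le i_*$ and unit $u$. By~\eqref{eq:expand},
\[
S_m\le M_{2m}^m\sum_{j\le m}\|H_j(G)\|_2+\calR_m .
\]
We have $\E_g\|H_j(G)\|_2^2=1$. Lemma~\ref{lem:high}, Cauchy--Schwarz and~\eqref{eq:chi} give $\E_g\calR_m^2\le12LM_{4m+2}^{2m+1}$. Hence $\E_gS_m\le(Cm^\beta)^m$. By Markov's inequality and a union bound, with probability $1-\delta_0$ we have $S_m\le(2Cm^\beta)^m/\delta_0$ for all even $m\ge2$.

The rounding argument of Step 2 above now gives, for some $C'\ge1$,
\[
\E[(u\cdot X)^m;|W|\le b]\le(C'm^\beta)^m\,b/\delta_0\qquad(b\ge\tau).
\]
With $b=2C'Km^\beta r$, the sum in~\eqref{eq:shell} is at most $4b\,2^{-m}/\delta_0$. This is at most $\eta$ for some even $m=O(\ln(2r/(\eta\delta_0)))$, and the abstention rate is at most $Kb$.
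\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
If two members of $V$ disagree throughout a set $S$, adding their constraints gives $\E[1-\gamma(X);S]\le2\eta$. So if there are $M$ disjoint such sets, each of mass $s$, then $\Phi(V,s/4)\ge Ms/2$.

(1) Choose $0\le j\le n$ with $s=2^{-j}\in[e^{-R^2/2},2e^{-R^2/2})$. We have $\E_g\P(h_w(X)=-1)\le\frac12e^{-R^2/2}$. Hence, with probability at least $1/2$, $h_w$ is within distance $s$ of the constant classifier $1$. In that case $B(w,2s)$ contains this classifier. It also contains each halfspace that is negative exactly on one of the $2^j$ subcubes obtained by fixing $z_1,\dots,z_j$. Thus $\phi_w(2s,s/4)\ge1/2$.

(2) Split the coordinates into three equal blocks, with coordinates $1,2,3$ in different blocks. In the span of these three coordinates, fix a narrow circular cone around $(1,1,1)$. Circumscribe about it a regular cone with $M$ facets, which lies in the open positive orthant apart from its apex. Let $x_1,\dots,x_M$ be the inner normals of the facets, scaled to length $\sqrt d$, and put $\tau=d^{-6}M^{-2}$. Let $X=x_j$ with probability $\tau$ for each $j$. Otherwise, let $X$ be uniform on the sphere of radius $\sqrt d$ in a uniformly chosen block.

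The spherical part is isotropic and subgaussian, and the atoms add at most $M\tau d^{9/2}\le1$ to any ninth moment. So (A1) holds. In (A3), pairs of atoms contribute at most $(M\tau)^2/\tau=d^{-6}$. For all other pairs, $|\chi|$ is stochastically dominated by the absolute value of one coordinate of a uniform unit vector in $\R^{d/3}$, so they contribute $e^{-\Omega(d)}$.

With constant probability, $(g_1,g_2,g_3)$ lies in the circular cone. Multiplying the three blocks of $g$ by positive numbers leaves the classifier unchanged on the spheres, and can move $(g_1,g_2,g_3)$ to any point of the open positive orthant. Moving it just across facet $j$ flips $x_j$ alone. Hence $\phi_g(\tau,\tau/4)\ge M\tau/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:perf}}

\begin{proof}[Proof of Corollary~\ref{cor:zc}]
Since $\nu^*\le\nu$ and $\rho(w,w^*)\le2\nu$, we have $B(w^*,2\nu^*+\epsilon_j)\subseteq B(w,4\nu+\epsilon_j)$. Theorem~\ref{thm:phi} or~\ref{thm:tails} therefore gives $s_j=O(\Gamma(1+\nu/\epsilon_j))$ in Fact~\ref{fact:zc}. Finally, $\sum_j(1+\nu/\epsilon_j)^2=O(\nu^2/\epsilon^2+\ln(1/\epsilon))$.
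\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that $|v_t-\bar w|\le r_t$. Lemma~\ref{lem:band}(4), with $r=\epsilon/(17K)$, then gives $\rho(v_T,w)\le\epsilon$. The proof uses $2T+1$ events, each of which fails with conditional probability at most $e^{-\ell}$.

\medskip\noindent\textbf{Base case.} By (R1), $\P(|W|\le1/(2K))\le1/2$, so $\E|W|\ge1/(4K)$. Applying (R1) with $u=\bar w$ on dyadic shells gives $\E W^2\le1+\sum_{j\ge0}4^{-j}K2^{j+1}\le5K$. Hence
\[
\E[yW]\ge\frac1{4K}-2\sqrt{5K\nu}\ge\frac1{8K}.
\]
By Fact~\ref{fact:tal} with $D=1$, the empirical mean of $yW$ is positive. So $v_0\cdot w>0$, and $|v_0-\bar w|\le\sqrt2$.

\medskip\noindent\textbf{Inductive step.} Write $v=v_t$ and $r=r_t$, where $t<T$. Then $r\ge K^{14}(\nu+\tau)$ and $v\cdot\bar w\ge0$. Let $b=K^3r$ and $S=\{|v\cdot X|\le b\}$, and let $\Pi$ be the projection onto $v^\perp$. The vector $\bar Z$ is an average of $m_t$ copies of $Z=\frac12(y-h_v(X))\mathbf 1_S\Pi X$. Let $Z_0$ be the expectation of the same expression with $h_w(X)$ in place of $y$.

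By Lemma~\ref{lem:band}(3), both $\P(S)$ and $\E[(u\cdot X)^2;S]$ are at most $K^5r$, for every unit $u$. Cauchy--Schwarz gives
\[
|Z_0|\le K^5r,\qquad|\E Z-Z_0|\le\sqrt{\nu K^5r}\le r/(4K^4).
\]
Fact~\ref{fact:tal}, with $\sigma^2=K^5r$ and $B=\sqrt d$, gives $|\bar Z-\E Z|\le r/(4K^4)$. Therefore
\begin{equation}\label{eq:est}
|\bar Z-Z_0|\le r/(2K^4),\qquad|\bar Z|\le2K^5r .
\end{equation}
We claim that $|\Delta+K^{-15}\bar Z|\le(1-K^{-20})r$. If $|\Delta|<r/2$, this is immediate from~\eqref{eq:est}.

Otherwise, let $E=\{h_v(X)\ne h_w(X)\}$. By (R2), $\P(E)\ge r/(2K)$. By~\eqref{eq:flip} and Lemma~\ref{lem:band}(1,2),
\[
\P(E\setminus S)\le\P(|W|\le b<|\Delta\cdot X|)+\P(b<|W|\le|\Delta\cdot X|)\le17Kr^2/b\le r/(8K).
\]
Also $\P(|W|\le r/(8K^2))\le r/(8K)$ by (R1). Since $Z_0\perp v$,
\[
-\Delta\cdot Z_0=\bar w\cdot Z_0=\E\big[|W|+(v\cdot\bar w)|v\cdot X|;\ E\cap S\big]\ge\frac r{8K^2}\cdot\frac r{4K}\ge\frac{r^2}{K^4}.
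\]
With~\eqref{eq:est}, this gives $-\Delta\cdot\bar Z\ge r^2/(2K^4)$. Hence
\[
|\Delta+K^{-15}\bar Z|^2\le r^2(1-K^{-19}+4K^{-20})\le r^2(1-K^{-20})^2,
\]
which proves the claim. As $\bar Z\perp v$, the vector $v+K^{-15}\bar Z$ has norm at least $1$. Normalizing it is a projection onto the unit ball, and so does not increase its distance to $\bar w$. This completes the induction.

\medskip\noindent\textbf{Cost.} The number of labels in a round is binomial with mean at most $2K^5N$. By the Chernoff bound, it is at most $4K^5N$ with probability $1-e^{-\ell}$. There are $T=O(K^{20}\ln(K/\epsilon))$ rounds, and each processes $O(KN/\epsilon)$ examples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $w$ \emph{good} if it is regular and $|w|\le R+3$. Since $\E_g|g|^2=1$, the target is good and the learner succeeds with probability at least $1/2-1/4-1/9>1/8$. Fix the learner's randomness so that this remains true. There are now at most $2^Q$ possible outputs.

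Two good targets served by the same output have $\rho\le2\epsilon$, so by (R2) their directions are within $2K\epsilon$. All good targets served by one output therefore lie within distance $s=2K(R+3)\epsilon$ of a fixed line. The projection of $w$ orthogonal to that line has density at most $(d/2\pi)^{(d-1)/2}$. A ball of radius $s$ in $\R^{d-1}$ has volume at most $(2\pi e/(d-1))^{(d-1)/2}s^{d-1}$. So these targets have probability at most $(3s)^{d-1}$, and $2^Q(3s)^{d-1}\ge1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
We first show that in all four settings, for every unit $u$, every $q\ge1$ and every matrix $A$,
\begin{equation}\label{eq:psi}
\|u\cdot\Psi\|_q\le Cq^\beta,\qquad\Var(\Psi^\top A\Psi)\le\frac{Cd}n\|A\|_F^2,\qquad\P(|\Psi|^2<d/C)\le Ce^{-d^{1/(2\beta)}/C}.
\end{equation}
In (c) these follow from the subgaussian bound for independent sums, expansion of the variance, and Bernstein's inequality. In (d), the second is the Poincar\'e inequality applied to $x^\top Ax$. The other two follow from the exponential concentration of Lipschitz functions that the Poincar\'e inequality implies~\cite{L01}.

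In (a) and (b), the first bound is hypercontractivity: $\|f\|_q\le q^{k/2}\|f\|_2$ for polynomials of degree at most $k$~\cite{O14}. For the second, index the features by multi-indices. The product $\Psi_\alpha\Psi_{\alpha'}$ is a combination, with $O(1)$ coefficients, of $O(1)$ orthonormal basis polynomials. Their indices have the form $(\alpha-\sigma)+(\alpha'-\sigma)$, where $\sigma\le\alpha,\alpha'$. If such an index is nonzero, then $\sigma$ has degree at most $k-1$. So each nonconstant basis polynomial arises from $O(n^{k-1})=O(d/n)$ pairs, and Parseval's identity and Cauchy--Schwarz give the variance bound. The third bound is trivial in (a). In (b), with probability $1-e^{-cn}$ at least $n/4$ coordinates have $|z_l|\ge1$, and then $|\Psi|^2\ge\binom{\lceil n/4\rceil}k\ge d/C$.

\medskip\noindent\textbf{Normalization.} When $|\Psi|^2\ge d/C$, we have $|u\cdot X|\le\sqrt C\,|u\cdot\Psi|$. The remaining event contributes at most $C\sqrt d\,e^{-d^{1/(2\beta)}/(Cq)}=O(q^\beta)$ to $\|u\cdot X\|_q$. Hence $M_q=O(q^\beta)$. By H\"older's inequality,
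\[
1=\E\big[(u\cdot X)(u\cdot\Psi)\,|\Psi|/\sqrt d\,\big]\le\|u\cdot X\|_2\,\|u\cdot\Psi\|_4\,\big\||\Psi|/\sqrt d\,\big\|_4=O(\|u\cdot X\|_2).
\]
This proves (A1). For (A2), when $|\Psi|^2\ge d/C$ we use the identity
\[
X^\top AX-\tr A=\frac d{|\Psi|^2}\Big(\Psi^\top A\Psi-\tr A-\frac{\tr A}d\,(|\Psi|^2-d)\Big),
\]
together with $|\tr A|\le\sqrt d\,\|A\|_F$ and~\eqref{eq:psi} for $A$ and $I$. On the remaining event, the left side is at most $2d\|A\|_F$ in absolute value. This gives $\kappa=O(n^{-1/2})$.

\medskip\noindent\textbf{Angles.} By~\eqref{eq:chi} and Markov's inequality, with $q$ a small multiple of $d^{1/(2\beta)}$,
\[
\P(|\chi|>1/2)\le\pi_0:=e^{-cd^{1/(2\beta)}}.
\]
Also $\omega\le8$ when $|\chi|\le1/2$. In (c) and (d), the choice $\tau=\sqrt{\pi_0}$ therefore gives (A3) and $\E\omega^2\le65$.

In (a), $z\ne z'$ implies $X\ne\pm X'$, so $1-|\chi|\ge2/d$. Thus $\E[\omega^j;|\chi|>1/2]\le d^6\pi_0+2^{-n}\tau^{-j}$ for $j=1,2$, which gives both claims.

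In (b), apply Lagrange's identity and keep only the minors formed by the constant feature and a linear feature. This gives
\[
1-|\chi|\ge\frac{1-\chi^2}2\ge\frac{|z-z'|^2}{2|\Psi|^2|\Psi'|^2}.
\]
For $n\ge50$, Cauchy--Schwarz then yields $\E(1-|\chi|)^{-12}\le n^{O(1)}$. A second application yields $\E[\omega^2;|\chi|>1/2]\le n^{O(1)}\sqrt{\pi_0}$ for every $\tau$. As $\omega\ge1$, both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Let $f(z)=w_0\cdot\Psi$ and $P_0=\P(|f|\le1)$, and let $\tilde f$ be $f$ clipped to $[-1,1]$. If $P_0\le1/20$, then $\tilde f$ takes each of the values $\pm1$ with probability at least $1/20$. The Gaussian Poincar\'e inequality and hypercontractivity then give
\[
1/10\le\Var\tilde f\le\E[|\nabla f|^2;|f|\le1]=O(R^2\sqrt{P_0}).
\]
So $P_0\ge c(1+R)^{-4}$ in all cases.

Fix a unit vector $u$. The Carbery--Wright inequality~\cite{CW01} states that $\P(|u\cdot\Psi|\le s)=O(ks^{1/k})$. By this inequality, \eqref{eq:psi} and Markov's inequality, each of the events
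\[
|u\cdot\Psi|\le(c'P_0)^k,\qquad|\Psi|^2<d/C,\qquad|\Psi|^2>4d/P_0
\]
has probability at most $P_0/4$, for a small constant $c'$ and large $n$. The rest of $\{|f|\le1\}$ has probability at least $P_0/4$. On it, $|w_0\cdot X|\le\sqrt C$ and $|u\cdot X|\ge(c'P_0)^k\sqrt{P_0}/2$. Hence $\lambda=\Omega(P_0^{2k+2})$. The second claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:examples}.
\end{proof}

\section{Proofs of Concentration Lemmas}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
We have $p_j=(-1)^jp^{(j)}/\sqrt{j!}$. Fourier inversion therefore gives a complex measure $\pi_j$ with
\begin{equation}\label{eq:fourier}
p_j(s)=\int e^{\mathrm its}\,\pi_j(dt),\qquad|\pi_j|(\R)=\frac1{\sqrt{2\pi\,j!}}\int|t|^jp(t)\,dt\le1 .
\end{equation}
The inequality uses $\int|t|^jp(t)\,dt\le\sqrt{j!}$, which follows by induction in steps of two.

For a fixed example, the Hermite expansion in $G$ reads
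\[
2^i\,\mathbf 1\{0<a+G\le2^{-i}\}=\sum_{j\ge0}\alpha_{ij}H_j(G),\qquad\sum_j\alpha_{ij}^2\le2^i .
\]
For two fixed examples, $\E_g[H_j(g\cdot X)H_l(g\cdot X')]$ equals $\chi^j$ if $j=l$, and is zero otherwise. Also $\langle X^{\otimes m},X'^{\otimes m}\rangle=(d\chi)^m$. So if $f_j$ are complex functions of $X$ with $\sum_j|f_j|^2$ bounded, Fubini's theorem gives
\begin{equation}\label{eq:two}
\E_g\Big\|\E\Big[\sum_jf_j(X)H_j(G)\,X^{\otimes m}\Big]\Big\|_F^2=d^m\,\E\sum_jf_j(X)\overline{f_j(X')}\,\chi^{m+j}.
\end{equation}
Put $\mathcal E=d^m\E[|\chi|^{2m+1}\omega]$. At scale $i$, we split the degrees $j>m$ at $m+i$.

\medskip\noindent\textbf{Degrees above $m+i$.} Let $Y_i$ be the Frobenius norm of their total contribution. By~\eqref{eq:two}, and using either $|\alpha_{ij}|\le1$ or $\sum_j\alpha_{ij}^2\le2^i$,
\[
\E_gY_i^2\le d^m\,\E\big[|\chi|^{2m+1+i}\min\{(1-|\chi|)^{-1},2^i\}\big].
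\]
Summing over $i\le i_*$ gives
\[
\E_g\sum_iY_i^2\le d^m\,\E\big[|\chi|^{2m+1}\min\{(1-|\chi|)^{-2},2/\tau\}\big]\le2\mathcal E .
\]

\medskip\noindent\textbf{Degrees from $m+1$ to $m+i$.} We bound each of these for all scales at once. Let
\[
Z_j=\int\big\|\E[e^{-\mathrm ita}H_j(G)X^{\otimes m}]\big\|_F\,|\pi_j|(dt).
\]
By~\eqref{eq:fourier}, $\|\E[\alpha_{ij}H_j(G)X^{\otimes m}]\|_F\le Z_j$ for every $i$. By Cauchy--Schwarz and~\eqref{eq:two}, $\E_gZ_j^2\le d^m\E|\chi|^{m+j}$. Since $\sum_{l\ge1}l^{-2}\le2$,
\[
\E_g\Big(\sum_{l=1}^{i_*}Z_{m+l}\Big)^2\le2\sum_{l=1}^{i_*}l^2\,\E_gZ_{m+l}^2\le2d^m\,\E\Big[|\chi|^{2m+1}\sum_{l=1}^{i_*}l^2|\chi|^{l-1}\Big]\le4\mathcal E .
\]
The last step holds because the inner sum is at most $2(1-|\chi|)^{-3}$, and is also at most $\sum_{l\le i_*}l^2\le2^{i_*+1}\le2/\tau$.

Finally, $\calR_m\le\max_iY_i+\sum_{l=1}^{i_*}Z_{m+l}$, so $\E_g\calR_m^2\le2(2\mathcal E+4\mathcal E)=12\mathcal E$.
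\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
For a symmetric tensor $T$ of order $q+q'$, let $\|T\|_{q|q'}$ be its operator norm as a $d^q\times d^{q'}$ matrix. Let $T[g]$ denote the contraction of one index with $g$. For a symmetric tensor of order $q+q'+1\le4$, Fact~\ref{fact:series} gives
\begin{equation}\label{eq:flat}
\E_g\|T[g]\|_{q|q'}\le C\sqrt{\frac{\ln d}d}\,\max\{\|T\|_{q+1|q'},\|T\|_{q|q'+1}\}.
\end{equation}
Below, $Q_A=X^\top AX-\tr A$, the matrices $A$ and $B$ have Frobenius norm $1$, and $v$ is a unit vector.

\medskip\noindent\textbf{The case $j=1$.} Let $\mu=\E[fX]$, so that $|\mu|\le L$, and define
\[
T_{abc}=\E[fX_aX_bX_c]-\mu_a\delta_{bc}-\mu_b\delta_{ac}-\mu_c\delta_{ab}.
\]
Then $\langle T,v\otimes A\rangle=\E[f\,(v\cdot X)Q_A]-\mu^\top(A+A^\top)v$. By (A1) and (A2), $\|T\|_{1|2}\le L\kappa\sqrt d+2L$. For a unit vector $u\perp g$,
\[
\E[fG(u\cdot X)^2]=u^\top T[g]\,u+\mu\cdot g .
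\]
The claim follows from~\eqref{eq:flat} and $\E_g|\mu\cdot g|\le L/\sqrt d$.

\medskip\noindent\textbf{The case $j=2$.} Define
\[
T_{abce}=\E[fX_aX_bX_cX_e]-\E[f]\,(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}).
\]
We bound its two flattenings. First,
\[
\langle T,A\otimes B\rangle=\E[f\,(Q_AQ_B+Q_A\tr B+Q_B\tr A)]-\E[f]\,\langle A,B+B^\top\rangle .
\]
Both traces are at most $\sqrt d$ in absolute value, so (A2) gives $\|T\|_{2|2}\le3\kappa d+2$. Second, by Cauchy--Schwarz and~\eqref{eq:chi},
\[
\big\|\E[f\,(v\cdot X)X^{\otimes3}]\big\|_F^2\le\E\big[|v\cdot X|\,|v\cdot X'|\,|X\cdot X'|^3\big]\le L^5d^{3/2}.
\]
Hence $\|T\|_{1|3}\le L^{5/2}d^{3/4}+3\sqrt d$.

Let $M(g)=T[g][g]$, and let $g'$ be an independent copy of $g$. We have $M(g)-M(g')=T[g+g'][g-g']$, and $(g\pm g')/\sqrt2$ are independent copies of $g$. Jensen's inequality and two applications of~\eqref{eq:flat} give
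\[
\E_g\|M-\E_gM\|_{1|1}\le2\,\E_{g,g'}\|T[g][g']\|_{1|1}\le C\,\frac{\ln d}d\max\{\|T\|_{2|2},\|T\|_{1|3}\}\le C'L^3(\kappa+d^{-1/4})\ln d .
\]
For every unit vector $u$,
\begin{align*}
u^\top M(g)\,u&=\E[fG^2(u\cdot X)^2]-\E[f]\,(|g|^2+2(g\cdot u)^2),\\
u^\top(\E_gM)\,u&=\E[f\,(u\cdot X)^2]-\E[f]\,(1+2/d).
\end{align*}
Since $\sqrt2H_2(G)=G^2-1$, subtracting shows that for $u\perp g$,
\[
\sqrt2\,\E[fH_2(G)(u\cdot X)^2]=u^\top(M-\E_gM)\,u+\E[f]\,(|g|^2-1-2/d).
\]
The last term does not depend on $u$, and its expected absolute value is $O(d^{-1/2})$. This completes the proof.
\end{proof}

\end{document}
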